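# Lagrangian stabilization of inviscid incompressible fluids: a closed-loop approach

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a patch of perfect fluid can be driven to a prescribed shape by a stationary feedback acting on a part of the boundary. The flows are potential, and the patches are smoothly embedded balls of given volume in a smooth bounded domain $\Omega\subset\mathbb R^N$, $N\ge2$. We prove that a globally stabilizing, locally Lipschitz feedback exists if and only if $N\le3$ and $\Omega$ is contractible. In every dimension and every such domain, contractible or not, an explicit linear feedback stabilizes the shapes close to the target. For integers $s\ge 2N+5$, its $L^2$ error is $O((\log t)^{-s})$ times the initial $H^s$ error. This rate is optimal among controls bounded linearly in terms of the initial error.

## 1. Introduction and main results

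Consider a perfect fluid filling a smooth, bounded, connected open set $\Omega\subset\mathbb R^N$, $N\ge2$. We may inject or withdraw fluid through a set $\Gamma\subset\partial\Omega$ with nonempty interior. Fix a smooth function $\kappa\ge0$, $\kappa\not\equiv0$, supported in $\Gamma$, and take as space of controls
$$U:=\Big\{\kappa a\;;\;a\in L^2(\kappa\,d\sigma),\ \int_{\partial\Omega}\kappa a\,d\sigma=0\Big\},\qquad \|\kappa a\|_U^2:=\int_{\partial\Omega}\kappa a^2\,d\sigma .$$
A control $v\in U$ produces the velocity $u_v:=\nabla\Psi_v$, where
$$\Delta\Psi_v=0\ \text{ in }\Omega,\qquad \partial_{\mathbf n}\Psi_v=v\ \text{ on }\partial\Omega. \tag{1.1}$$
If $v$ is Lipschitz in time, $u_v$ solves the Euler equation with the Bernoulli pressure. We denote its flow by $\Phi^v_t$.

We call *shape* the boundary of a closed ball smoothly embedded in $\Omega$. The set of shapes, with the $C^\infty$ topology, is denoted by $\mathcal B$. Fix a target $\Sigma=\partial\omega_*\in\mathcal B$, and let $\mathcal S\subset\mathcal B$ consist of the shapes enclosing the volume $|\omega_*|$. Is there a rule $F$, which sees only the present position of the patch, such that all solutions of
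$$\gamma_t=\Phi^v_t(\gamma_0),\qquad v(t)=F(\gamma_t),\qquad\gamma_0\in\mathcal S, \tag{1.2}$$
converge to $\Sigma$?

The question is suggested by the paper of T. Horsin and O. Kavian [19]. They prove that the operator
$$\Lambda v:=\partial_{\mathbf n}\Psi_v|_\Sigma$$
has dense range among functions of mean zero. On a model problem, they also show that inverting it is exponentially unstable. In their last section they report that open-loop simulations are unsatisfactory. Recomputing the intended motion at every time step, as proposed by G. Legendre and F.-X. Vialard, improves the simulations without removing the instability. We determine here when a closed loop can succeed, and what remains of the instability.

A *feedback* is a map $F:\mathcal S\to U\cap C^\infty(\partial\Omega)$ such that, for some $q$, the map $f\mapsto F(f(\Sigma))\in U$ is locally Lipschitz for the $C^q$ norm of the parametrization $f$. The contraction principle, applied to $v\in C([0,T];U)$, gives a unique maximal solution of (1.2), depending continuously on $\gamma_0$. It can be continued as long as $v$ stays bounded and $\gamma_t$ stays in a compact subset of $\Omega$.

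We say that $F$ *globally stabilizes* $\Sigma$ if $\Sigma$ is a Lyapunov stable equilibrium in $\mathcal S$, and every solution is global and tends to $\Sigma$ in $\mathcal S$.

**Theorem 1.1.** *A feedback which globally stabilizes $\Sigma$ exists if and only if $N\le3$ and $\Omega$ is contractible. In that case, for every $\varepsilon>0$, it can be chosen so that $\|F\|_U\le\varepsilon$ everywhere and so that $F$ equals the linear feedback (1.3) near $\Sigma$.*

The answer does not depend on the size or position of $\Gamma$, on the volume of the patch, or on the target. The role of the dimension comes from the Smale conjecture and from its failure in higher dimensions.

To state the local result, let $\mathbf n$ be the outer normal of $\omega_*$. Write the points near $\Sigma$ as $y+\rho(y,\tau)\mathbf n(y)$, with $y\in\Sigma$ and $\rho(y,0)=0$. We choose $\rho$ so that the volume element is $d\sigma(y)\,d\tau$. The elements of $\mathcal S$ near $\Sigma$ are then the graphs $\tau=h(y)$ with $\int_\Sigma h=0$. We put
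$$D:=(1-\Delta_\Sigma)^{1/2},\qquad \|h\|_s:=\|D^sh\|_{L^2(\Sigma)},\qquad \ell(t):=\log(e+t),\qquad r:=2N+5 .$$
The scalar product of $H^s(\Sigma)$ is $\langle\cdot,\cdot\rangle_s$, and $H^s_m$ is the subspace of functions of mean zero. Sobolev indices are integers. Let $\Lambda^*$ be the adjoint of $\Lambda:U\to H^0_m$.

**Theorem 1.2.** *Let $N\ge2$ and $\Omega$ be arbitrary. There is $\delta_*>0$ with the following property. If $h_0$ is smooth, has mean zero and satisfies $\|h_0\|_r\le\delta_*$, then the solution of (1.2) with*
$$v=-\Lambda^*h \tag{1.3}$$
*is global and remains a graph. For $s\ge r$ and $0\le j\le s$ it satisfies*
$$\|h(t)\|_j\le C_s\,\ell(t)^{\,j-s}\|h_0\|_s . \tag{1.4}$$

The ill-posedness of $\Lambda$ survives in the logarithmic rate.

**Theorem 1.3.** *Let $s,q\ge0$ and $K>0$. There is $c>0$ such that, for every $T>0$, one can find nonzero smooth data $h_0$ of mean zero, arbitrarily small in $C^\infty$, with the following property. Every control satisfying $\sup_{t\le T}\|v(t)\|_U\le K\|h_0\|_q$ gives*
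$$\|h(T)\|_0\ge c\,\ell(T)^{-s}\|h_0\|_s .$$

Let us compare these statements with earlier work. Approximate Lagrangian controllability of the Euler equation was proved by O. Glass and T. Horsin [13, 14]. It was later extended to viscous models [15, 21, 17]. In these works the control is open-loop, and it is built for one initial shape and one accuracy. The results of [13, 14] allow initial vorticity, which ours do not.

The stationary feedbacks of J.-M. Coron [7] and O. Glass [12] stabilize the velocity, not the position of the particles. S. Court [8] stabilizes a nearly circular viscous bubble by a force acting on the interface itself. We know of no earlier stabilization theorem for the shape of a patch of perfect fluid controlled from the boundary.

The system has no drift, and $\Lambda$ is injective but not onto. In finite dimension these properties would exclude continuous stationary stabilization, by Brockett's theorem [5]. For linear systems, adjoint feedbacks such as (1.3) are classical [3], and so are logarithmic rates for exponentially ill-posed equations [18]. The difficulty in Theorem 1.2 is nonlinear: the damping $\Lambda\Lambda^*$ is infinitely smoothing, whereas the transport term loses a derivative.

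We end with two formulas used throughout. A graph transported by a field $X=(X^y,X^\tau)$ satisfies
$$\partial_th=Z_X(h):=X^\tau(\cdot,h)-X^y(\cdot,h)\cdot\nabla h .$$
In particular $Z_{u_v}(0)=\Lambda v$. If $g=h-\tilde h$, then
$$Z_X(h)-Z_X(\tilde h)=-b\cdot\nabla g+cg, \tag{1.5}$$
where
$$b=X^y(\cdot,h),\qquad c=\int_0^1\big(\partial_\tau X^\tau-\nabla\tilde h\cdot\partial_\tau X^y\big)(\cdot,\tilde h+\vartheta g)\,d\vartheta .$$
For $s\ge1$, the product and commutator estimates of Moser and Kato–Ponce [20] give
$$\begin{aligned}\|cg\|_s&+\|b\cdot\nabla g\|_{s-1}+\|[D^s,b\cdot\nabla]g\|_0\\&\le C(\|b\|_{C^1}+\|c\|_{C^0})\|g\|_s+C(\|b\|_s+\|c\|_s)\|g\|_{C^1}.\end{aligned} \tag{1.6}$$

Section 2 identifies the scale of spaces generated by $\log(\Lambda\Lambda^*)$, and Section 3 proves Theorem 1.2. The necessity and the sufficiency in Theorem 1.1 are proved in Sections 4 and 5. Theorem 1.3 is proved in Section 6.

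## 2. A quantitative form of the density theorem

We first recall the description of $\Lambda^*$ given in [19, §2]. Let $\Omega_1:=\Omega\setminus\overline{\omega_*}$, which is connected. Let $\Lambda_2$ be the Dirichlet-to-Neumann operator of $\omega_*$. Let $\Lambda_1$ be the Neumann-to-Dirichlet operator of $\Omega_1$ on $\Sigma$, with the homogeneous Neumann condition on $\partial\Omega$.

On functions of mean zero, $\Lambda_2$ and $\Lambda_1^{-1}$ are positive definite elliptic operators of order one. Hence $\Lambda_1\Lambda_2$ and $I+\Lambda_1\Lambda_2=\Lambda_1(\Lambda_1^{-1}+\Lambda_2)$ are isomorphisms of every $H^j_m$, $j\in\mathbb Z$.

Given $g\in H^0_m$, put $\varphi=(I+\Lambda_1\Lambda_2)^{-1}g$. Let $w$ be harmonic in $\Omega_1$, with
$$\partial_{\mathbf n}w=0\ \text{ on }\partial\Omega,\qquad w|_\Sigma=\Lambda_1\Lambda_2\varphi+\text{const},\qquad\int_{\partial\Omega}\kappa w=0. \tag{2.1}$$
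Green's formula, in $\Omega_1$ and then in $\omega_*$, gives
$$\int_{\partial\Omega}wv-\int_\Sigma w\,\Lambda v=\int_\Sigma\Psi_v\,\Lambda_2\varphi=\int_\Sigma\varphi\,\Lambda v .$$
Thus $\Lambda^*g=\kappa w|_{\partial\Omega}$, which is smooth. By unique continuation $\Lambda^*$ is injective, so $\Lambda$ has dense range. This is the density theorem of [19], and it holds with any shape in place of $\Sigma$.

The operator $A:=\Lambda\Lambda^*$ is positive, injective and smoothing. Multiplying $\kappa$ by a constant multiplies $\Lambda^*$ by that constant, which only changes the unit of time. We may therefore assume that $A$ has norm at most $1/8$ on $H^0_m$ and on $H^r_m$. We write
$$A=e^{-M},\qquad M\ge1 .$$

Let $\Sigma_\rho$ be the surface at signed distance $\rho$ from $\Sigma$, for $|\rho|\le\rho_0$ with $\rho_0$ small. The next lemma uses the frequency function method, as in [11].

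**Lemma 2.1.** *Let $a>0$, $k\ge0$ and $m(\rho):=\|w\|_{L^2(\Sigma_\rho)}$. Assume $m(0)\le a$.*

*(i) If $w$ is harmonic in $\Omega$ and $m(\rho_0)\le e^ka$, then $m(\rho)\le Ce^{Ck|\rho|}a$ for $|\rho|\le\rho_0$.*

*(ii) If $w\in C^\infty(\overline{\Omega_1})$ is harmonic, $\partial_{\mathbf n}w=0$ on $\partial\Omega$, and $m(\rho_0)\le e^{-k}a$, then $m(\rho)\le Ce^{-ck\rho}a$ for $0\le\rho\le\rho_0$.*

*Proof.* We may assume that $w$ is not constant. Let $\mathcal D(\rho)$ be the Dirichlet integral of $w$ inside $\Sigma_\rho$ in case (i), and outside $\Sigma_\rho$ in case (ii). With the upper sign in case (i),
$$\mathcal D=\pm\int_{\Sigma_\rho}w\,\partial_\rho w,\qquad (m^2)'=\pm2\mathcal D+O(m^2),\qquad \pm\mathcal D'=2\int_{\Sigma_\rho}(\partial_\rho w)^2+O(\mathcal D).$$
The last formula is Rellich's identity. It follows by integrating $\operatorname{div}\big(|\nabla w|^2X-2(X\cdot\nabla w)\nabla w\big)=O(|\nabla w|^2)$, where $X$ is a cut-off of $\nabla\rho$.

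By the Cauchy–Schwarz inequality, $\mathcal N:=\mathcal D/m^2$ satisfies $\pm(\log\mathcal N)'\ge-C$. Consequently, for $0\le\rho\le\rho_0$,
$$\pm\int_0^\rho\mathcal N\le\pm\theta\int_0^{\rho_0}\mathcal N,$$
with $\theta=\min(1,C\rho)$ in case (i) and $\theta=c\rho\le1$ in case (ii). Since $(\log m)'=\pm\mathcal N+O(1)$, we get $m(\rho)\le Cm(0)^{1-\theta}m(\rho_0)^\theta$. In case (i), for $\rho\le0$, the positivity of $\mathcal N$ gives $m(\rho)\le Cm(0)$. ∎

**Lemma 2.2.** *Let $k\ge1$, $\|\Lambda v\|_0\le a$ and $\|v\|_U\le e^ka$. Then, for every $j\ge0$,*
$$\|\Lambda v\|_j\le C_jk^ja,\qquad |\nabla^ju_v|\le C_jk^{j+N}a\quad\text{on }\{|\rho|\le\rho_0/(2k)\}.$$

*Proof.* The Neumann problem in $\omega_*$ gives $\|u_v\|_{L^2(\Sigma)}\le Ca$. The one in $\Omega$ gives $\|u_v\|_{L^2(\Sigma_{\rho_0})}\le Ce^ka$. By Lemma 2.1(i), the integral of $|u_v|^2$ over $\{|\rho|\le\rho_0/k\}$ is at most $Ca^2/k$. The interior estimate
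$$|\nabla^ju_v(x)|^2\le C_jk^{2j+N}\int_{B(x,\rho_0/(2k))}|u_v|^2$$
gives the second assertion. Integrating it over $x\in\Sigma$ gives the first. ∎

Exponential bounds for the cost of Runge approximation are known, see [25]. We need the following two-sided form, with no loss of derivatives.

**Proposition 2.3.** *For every $s\ge0$, the norms $\|M^sh\|_0$ and $\|h\|_s$ are equivalent on $H^s_m$.*

*Proof.* Let $P_i$ and $Q_i$ be the spectral projections of $M$ and $D$ on $[2^i,2^{i+1})$. Let $k=2^i$, and let $g=P_ig$ with $\|g\|_0=1$. Such a function is smooth. We claim that
$$\|g\|_j\le C_jk^j,\qquad\|g\|_{-j}\le C_jk^{-j}\qquad(j\ge1). \tag{2.2}$$
The first inequality is Lemma 2.2 applied to $v=\Lambda^*A^{-1}g$, since $\Lambda v=g$ and $\|v\|_U\le e^k$.

For the second, let $w$ be given by (2.1). Its norms in $L^2(\Sigma)$, $L^2(\Omega_1)$ and $H^1(\partial\Omega)$ are bounded. Moreover $\|\kappa w\|_U=\|\Lambda^*g\|_U\le e^{-k/2}$. By interpolation, on an open piece of $\partial\Omega$ where $\kappa$ is bounded below, the Cauchy data of $w$ are $O(e^{-k/4})$ in $H^{1/2}\times H^{-1/2}$.

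On compact subsets of $\Omega_1$, a harmonic function bounded in $L^2(\Omega_1)$ is bounded by a fixed positive power of the size of such Cauchy data [1, Theorem 1.7]. Thus $m(\rho_0)\le Ce^{-ck}$. Lemma 2.1(ii) then gives $m(\rho)\le Ce^{-ck\rho}$, with a smaller $c$.

Next we have $\|\partial_\rho^jw\|_{H^{-j}(\Sigma_\rho)}\le C_jm(\rho)$. For $j=1$ this is the boundedness, from $L^2$ to $H^{-1}$, of the exterior Dirichlet-to-Neumann operator of $\Sigma_\rho$. For $j\ge2$ it follows by induction from $\Delta w=0$. Identify $\Sigma_\rho$ with $\Sigma$ and use Taylor's formula from $\rho_0$ to $0$:
$$\|w|_\Sigma\|_{-j}\le Ce^{-ck\rho_0}+C\int_0^{\rho_0}\rho^{j-1}e^{-ck\rho}\,d\rho\le Ck^{-j}.$$
By (2.1), $\|g\|_{-j}\le C\|w|_\Sigma\|_{-j}$. This proves (2.2).

It follows that $\|Q_lP_i\|\le C_j2^{-j|i-l|}$ for every $j$. Taking $j>s$, Schur's test shows that $\sum_l4^{ls}\|Q_lh\|_0^2$ and $\sum_i4^{is}\|P_ih\|_0^2$ are comparable. ∎

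## 3. Local stabilization in $H^s$-norm

We prove an estimate for a perturbed closed loop, which will also serve in Section 5.

**Proposition 3.1.** *There is $\delta_*>0$ with the following property. Let $h\in C^1([0,T);C^\infty(\Sigma))$ have mean zero, with $h(0)=h_0$ and $\|h_0\|_r\le\delta_*$. Assume that*
$$\partial_th=Z_{u_v}(h)-\lambda(t)h+\eta,\qquad v=-\Lambda^*h,\qquad\|\eta\|_{r+1}\le\|Ah\|_0\|h\|_0, \tag{3.1}$$
*where $\lambda\ge0$ is continuous. Then (1.4) holds on $[0,T)$ for $s=r$ and $s=r+1$. If $\eta=0$, it holds for all $s\ge r$. The constants do not depend on $T$ or $\lambda$.*

*Proof.* Put $\mu(t)=\exp\int_0^t\lambda\ge1$ and $H=\mu h$. By (1.5) with $\tilde h=0$,
$$\partial_tH+AH=f:=-b\cdot\nabla H+cH+\mu\eta .$$
The function $f$ has mean zero, because the left-hand side does. Introduce
$$z(t):=\int_0^tAH,\qquad w:=H+z,$$
so that $\partial_tw=f$ and $w(0)=h_0$. Set
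$$E_s(t):=\sup_{[0,t]}\big(\|H\|_s+\ell^s\|H\|_0+\|w\|_s\big),$$
$$a:=\|AH\|_0+(e+t)^{-2}\|H\|_0,\qquad\alpha:=\ell^{\,2N+2}a .$$
By interpolation, $\|H\|_j\le\ell^{\,j-s}E_s$ for $0\le j\le s$. In particular $\|H\|_{C^1}\le C\ell^{N-s}E_s$.

We work on an interval where $E_r\le\delta_0$, for a small constant $\delta_0$. There $\|H\|_{C^1}\le1$, and the graph of $h$ lies in $\{|\rho|\le\rho_0/(4\ell)\}$.

**Step 1: the nonlinear terms.** We have $\|\Lambda v\|_0\le a$ and $\|v\|_U\le e^{2\ell}a$. Lemma 2.2 with $k=2\ell$ gives $|\nabla^ju_v|\le C_j\ell^{\,j+N}a$ between $\Sigma$ and the graph. Hence
$$\|b\|_{C^1}+\|c\|_{C^0}\le C\ell^{N+1}a .$$
The chain rule and the Gagliardo–Nirenberg inequalities give
$$\|b\|_s+\|c\|_s\le C\ell^{N+1}a\sum_{j=1}^s\ell^{\,j}\big(1+\|h\|_{s+1-j}\big)\le C\ell^{N+1}a\,(\ell^s+\ell E_s).$$
Since $\|H\|_{C^1}\le\min(1,C\ell^{N-s}E_s)$, the right-hand side of (1.6) with $g=H$ is at most $C\ell^{2N+1}aE_s$.

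For the values of $s$ under consideration, we also have $\|\mu\eta\|_s\le a\,\ell^{-s}E_s$. Estimating $\|f\|_0$ by $C\ell^{N+1}a\|H\|_1$, we obtain
$$\ell\,\|f\|_{s-1}+\ell^s\|f\|_0\le C\alpha E_s . \tag{3.2}$$

**Step 2: the highest derivatives.** Split $z(t)$ according to whether $M\le2\ell(t)$ or $M>2\ell(t)$. On the second part, $M^{s+1}A\le C/(e+t)$. Proposition 2.3 therefore gives
$$\|z\|_{s+1}\le C\ell\|z\|_s+C\sup_{[0,t]}\|H\|_0\le C\ell E_s .$$
Now write
$$D^s(b\cdot\nabla H)=b\cdot\nabla D^sw-b\cdot\nabla D^sz+[D^s,b\cdot\nabla]H .$$
Take the scalar product with $D^sw$, integrate the first term by parts, and use Step 1. This gives $|\langle w,f\rangle_s|\le C\alpha E_s\|w\|_s$. Thus
$$\|w(t)\|_s\le\|h_0\|_s+C\int_0^t\alpha E_s . \tag{3.3}$$

**Step 3: recovering $H$ from $w$.** Since $h_0=w(t)-\int_0^tf$, Duhamel's formula can be written as
$$H(t)=e^{-tA}w(t)+\int_0^tK(t,t')f(t')\,dt',\qquad K(t,t'):=e^{-(t-t')A}-e^{-tA}.$$
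We use three spectral bounds:
$$M^{-s}e^{-tA}\le C\ell(t)^{-s},\qquad MK(t,t')\le C\ell(t'),\qquad 0\le K(t,t')\le\frac{t'}{t}\le C\,\frac{\ell(t')^s}{\ell(t)^s}.$$
The first is immediate from $A=e^{-M}$. The second follows from $K\le\min(1,t'e^{-M})$. The third holds because $K$ is convex in $t'$, vanishes at $t'=0$, and is at most $1$ at $t'=t$.

By Proposition 2.3,
$$\|H(t)\|_s+\ell(t)^s\|H(t)\|_0\le C\|w(t)\|_s+C\int_0^t\big(\ell\|f\|_{s-1}+\ell^s\|f\|_0\big).$$
Combining this with (3.2), (3.3) and Gronwall's lemma, we get
$$E_s(t)\le C_s\|h_0\|_s\exp\Big(C_s\int_0^t\alpha\Big). \tag{3.4}$$

**Step 4: integrability of $\alpha$.** For $j\ge0$ we have $M^{-j-2}Ae^{-tA}\le C(e+t)^{-1}\ell(t)^{-j-2}$. Hence
$$\int_0^\infty\ell(t)^j\|Ae^{-tA}g\|_0\,dt\le C\|g\|_{j+2}.$$
Note that $2N+2=r-3$ and that $\ell(t)\le\ell(t')+\ell(t-t')$. The usual Duhamel formula then gives
$$\int_0^t\alpha\le CE_r(t)+C\int_0^t\big(\ell^{\,r-3}\|f\|_2+\|f\|_{r-1}\big)\le CE_r(t)\Big(1+\int_0^t\alpha\Big).$$
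In the last inequality we used (3.2) with $s=r$, and interpolation.

If $\delta_0$ is small, it follows that $\int_0^t\alpha\le1$. Then (3.4) gives $E_r\le C\|h_0\|_r$. If $C\delta_*<\delta_0$, a continuity argument shows that $E_r\le\delta_0$ on all of $[0,T)$. Now (3.4) and interpolation give (1.4). ∎

### 3.1. Proof of Theorem 1.2

Apply Proposition 3.1 with $\lambda=0$ and $\eta=0$. The control stays bounded and $h$ stays small in $C^1$. Hence the solution remains a graph and is global. ∎

## 4. Specificity of the dimensions 2 and 3

We first remove the volume constraint by Moser's method [23].

**Lemma 4.1.** *The inclusion $\mathcal S\subset\mathcal B$ is a weak homotopy equivalence.*

*Proof.* Let $\partial\omega_\xi$ be a continuous family of shapes indexed by a closed disc, lying in $\mathcal S$ when $\xi$ is on the boundary of the disc. Choose smooth positive densities $\mu_\xi$, depending continuously on $\xi$ and equal to $1$ on a fixed neighbourhood of $\partial\Omega$, such that
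$$\int_\Omega\mu_\xi=|\Omega|,\qquad\int_{\omega_\xi}\mu_\xi=|\omega_*| .$$
This is possible locally in $\xi$, because $0<|\omega_*|<|\Omega|$. It is possible globally because the conditions are convex.

Moser's construction gives compactly supported isotopies $\phi_{\xi,t}$ of $\Omega$, continuous in $\xi$ and starting at the identity, with Jacobian $1-t+t\mu_\xi$. The volume of $\phi_{\xi,t}(\omega_\xi)$ is $(1-t)|\omega_\xi|+t|\omega_*|$. The family is thus deformed into $\mathcal S$, while its boundary stays in $\mathcal S$. ∎

Let $\mathcal C(D^d)$ be the group of diffeomorphisms of $D^d\times[0,1]$ which fix $D^d\times\{0\}\cup\partial D^d\times[0,1]$. Here $D^d$ is the closed unit ball. There is a fibration
$$\mathrm{Diff}_\partial(D^{d+1})\to\mathcal C(D^d)\to\mathrm{Diff}_\partial(D^d),$$
where the index $\partial$ means that the boundary is fixed. We use the following results.

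- $\mathrm{Diff}_\partial(D^d)$ is contractible for $d\le3$. This is elementary for $d=1$, and it is due to S. Smale [26] for $d=2$ and to A. Hatcher [16] for $d=3$.
- $\pi_1\mathrm{Diff}_\partial(D^4)\otimes\mathbb Q\ne0$. This is due to T. Watanabe [28], see also [4, Theorem 1.1].
- $\pi_{2d-7}\,\mathcal C(D^d)\otimes\mathbb Q\ne0$ for $d\ge4$. This is due to B. Botvinnik and T. Watanabe [4, Corollary 1.6 with $k=2$].

Together they show that $\mathcal C(D^{N-1})$ is weakly contractible exactly when $N\le3$.

**Proposition 4.2.** *The space $\mathcal S$ is weakly contractible if and only if $N\le3$ and $\Omega$ is contractible.*

*Proof.* By Lemma 4.1 we may consider $\mathcal B$. It is the base of the principal bundle
$$\mathrm{Diff}(D^N)\xrightarrow{\ \iota\ }\mathrm{Emb}(D^N,\Omega)\longrightarrow\mathcal B .$$
So $\mathcal B$ is weakly contractible if and only if $\iota$ is a weak equivalence.

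Taking the value and the derivative at the origin is a weak equivalence from $\mathrm{Emb}(D^N,\Omega)$ to $\Omega\times GL_N(\mathbb R)$. The component of $\iota$ in $\Omega$ takes its values in a ball, and so is null-homotopic. Thus $\iota$ can be a weak equivalence only if $\Omega$ is contractible.

Suppose that $\Omega$ is contractible. Then the restriction of $\iota$ to $O(N)$ is a weak equivalence. Hence $\iota$ is one if and only if $O(N)\subset\mathrm{Diff}(D^N)$ is one. Restriction to a disc in the boundary gives a fibration
$$\mathrm{Diff}(D^N)\to\mathrm{Emb}(D^{N-1},S^{N-1})\simeq O(N),$$
whose fibre is equivalent to $\mathcal C(D^{N-1})$. The results quoted above complete the proof. ∎

### 4.1. Proof of the necessity in Theorem 1.1

We argue as in finite dimension [27]. Suppose that $F$ globally stabilizes $\Sigma$, and set $\gamma_\infty:=\Sigma$. The map $(t,\gamma_0)\mapsto\gamma_t$ is continuous at finite times.

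It is also continuous at $t=\infty$. Indeed, a given solution enters any prescribed neighbourhood of $\Sigma$ at some time, nearby solutions are in it at the same time, and Lyapunov stability keeps them all close to $\Sigma$ afterwards. Thus $\mathcal S$ is contractible, and Proposition 4.2 applies. ∎

## 5. Constructing a global feedback

In this section $N\le3$ and $\Omega$ is contractible. Thus $r\le11$. We fix $s=20$.

We shall complete $\mathcal S$ into a manifold diffeomorphic to a Hilbert space, and imitate the radial contraction of that space by admissible velocities. Density of the admissible velocities is not enough for this, since a solution might lose its regularity in finite time. Lemma 5.2 prevents that.

### 5.1. A Hilbert manifold of shapes

For $j\in\{r-2,r\}$, let $\mathcal B^j$ be the set of $H^j$ graphs over elements of $\mathcal B$, taken in tubular neighbourhoods contained in $\Omega$. Let $\mathcal S^r\subset\mathcal B^r$ be the subset enclosing the volume $|\omega_*|$.

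Composition and inversion of $H^j$ diffeomorphisms are continuous [9]. The graph charts therefore make these sets separable metrizable topological manifolds. For $\mathcal S^r$ we use volume coordinates centred at elements of $\mathcal S$, so that the model space is $H^r_m$.

The inclusions $\mathcal B\subset\mathcal B^j$ and $\mathcal S\subset\mathcal S^r$ are weak equivalences. On each finite intersection of charts this follows by mollifying compact families, and the local statement implies the global one [22, Theorem 6]. A weakly contractible metrizable Hilbert manifold is contractible [24]. By Section 4, $\mathcal B^{r-2}$ and $\mathcal S^r$ are therefore contractible.

The changes of graph charts are not differentiable, so we need other coordinates. Call a function $Q$ on $\mathcal B^{r-2}$ *regular* if $f\mapsto Q(f(\Sigma))$ is smooth on $H^{r-2}$ parametrizations. The enclosed volume is regular.

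In a graph chart, the squared $H^{r-2}$ distance from $h$ to a fixed smooth function is also regular. To see this, write $f=(\phi,h\circ\phi)$ and use repeatedly the identity $(\nabla g)\circ\phi=(d\phi)^{-T}\nabla(g\circ\phi)$. As in [9], it shows that $f\mapsto(\nabla^ih)\circ\phi\in H^{r-2-i}$ is smooth. One then changes variables in the integrals. Cut-offs of these distances give locally finite regular partitions of unity subordinate to any open covering.

The $H^{r-2}$ parametrizations form a locally trivial bundle over the contractible space $\mathcal B^{r-2}$. Choose a continuous section $\sigma$, with $\sigma(\Sigma)$ equal to the inclusion of $\Sigma$. With a sufficiently fine regular partition of unity $(\beta_i)$ and smooth maps $\theta_i:\Sigma\to\mathbb R^N$, we can make $\sum_i\beta_i(\gamma)\theta_i$ approximate $\sigma(\gamma)$ in $C^2$ within any positive continuous tolerance. We take $\theta_0=\sigma(\Sigma)$, and $\beta_0=1$ near $\Sigma$.

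For $p$ near $\beta(\gamma):=(\beta_i(\gamma))_i$, put
$$\theta_p:=\sum_ip_i\theta_i,\qquad\Theta_p(y,\tau):=\theta_p(y)+\rho(y,\tau)\,\mathbf n_p(y),$$
where $\mathbf n_p$ is the outer normal of $\theta_p$. Locally only a finite set $J$ of indices occurs.

If the tolerance is small, each $\gamma$ is the graph of a function $h_\gamma$ in the tubular coordinates $\Theta_{\beta(\gamma)}$. Near $\Sigma$, this is the function $h$ of Section 1. Let
$$W_{\dot p}:=(\partial_p\Theta_p\cdot\dot p)\circ\Theta_p^{-1}$$
be the velocity of these coordinates.

**Lemma 5.1.** *The map $\gamma\mapsto(\beta(\gamma),h_\gamma)$ identifies $\mathcal S^r$ locally with a smooth submanifold of finite codimension of $\mathbb R^J\times H^r(\Sigma)$. Put $Q=(\beta,\mathrm{vol})$. The tangent vectors are the pairs $(\dot p,Y)$ such that*
$$dQ_\gamma[W_{\dot p}+Y\partial_\tau]=(\dot p,0). \tag{5.1}$$
*Given a continuous tangent field and $\epsilon>0$, every point has a neighbourhood on which this field is within $\epsilon$ of tangent vectors whose components $Y$ form a bounded subset of $C^\infty(\Sigma)$.*

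*Proof.* The image is defined by the smooth equation $Q(\Theta_p(\cdot,h))-(p,|\omega_*|)=0$. Let $f=\Theta_p(\cdot,h)\in H^r$. The differential $dQ_\gamma$ is continuous on $H^{r-2}$ vector fields along $f$. By invariance under reparametrization, it vanishes on tangential fields.

Every field is the sum of a tangential field and a field $Y\partial_\tau$. The range of $dQ_\gamma$ is finite dimensional, so it is attained on fields $Y\partial_\tau$ with $Y$ smooth.

The range of the differential of our equation thus contains that of $dQ_\gamma$. It then contains all vectors $(\dot p,0)$. It also contains a vector with nonzero volume component. Hence the differential is onto, already on a finite dimensional space of smooth vectors. The same space works at nearby points.

For the last assertion, approximate the given vector at the base point by a smooth one. At nearby points, restore (5.1) by a small correction in this finite dimensional space. ∎

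These local descriptions are compatible, so $\mathcal S^r$ is a smooth Hilbert manifold. Homotopy equivalent separable, metrizable, infinite dimensional smooth Hilbert manifolds are diffeomorphic [6, 10]. Hence there is a diffeomorphism
$$\Xi:\mathcal S^r\to H^r_m .$$
After an affine change we may assume that $\Xi(\Sigma)=0$ and that $d\Xi(\Sigma)=I$ in the chart $h$.

At $\gamma\in\mathcal S$, a control $v$ produces the tangent vector
$$V_v(\gamma)=(\dot p,\dot h),\qquad\dot p=d\beta_\gamma[u_v],\qquad\dot h=Z_{u_v-W_{\dot p}}(h_\gamma), \tag{5.2}$$
where $Z$ is computed in the coordinates $\Theta_{\beta(\gamma)}$. This vector is linear in $v$.

### 5.2. Approximation without loss of derivatives

**Lemma 5.2.** *Given a point of $\mathcal S^r$ and $K>0$, there are a neighbourhood $O$ of this point and a constant $C_1$ with the following property. Let $\gamma\in O$ and $R\ge1$ satisfy $\|h_\gamma\|_s\le R$. Let $(\dot p,Y)$ be tangent at $\gamma$, with $Y$ smooth and*
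$$|\dot p|+\|Y\|_r\le K,\qquad\|Y\|_s\le KR .$$
*Then for every $\epsilon>0$ there is a smooth $v\in U$ such that $V_v(\gamma')=(\dot p',\dot h')$ satisfies*
$$|\dot p'-\dot p|+\|\dot h'-Y\|_{r+1}\le\epsilon,\qquad\langle h_{\gamma'},\dot h'\rangle_s\le C_1R^2$$
*for all $\gamma'\in\mathcal S$ which are close enough to $\gamma$ in $\mathcal S^r$ and satisfy $\|h_{\gamma'}\|_s\le2R$.*

*Proof.* Write $h=h_\gamma$ and use the coordinates $\Theta_{\beta(\gamma)}$. The letter $C_1$ denotes constants depending only on $O$ and $K$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to a parameter $k\to\infty$, with $\gamma,R,\dot p,Y$ fixed.

**Step 1: an exact solution on a slightly larger patch.** Put
$$S_k:=(1+k^{-8}D^8)^{-1},\qquad\tilde h:=S_kh+\|h-S_kh\|_{C^0}+k^{-8}.$$
Then $\tilde h>h$ and $\tilde h\to h$ in $H^s$. Moreover
$$\|h-\tilde h\|_{C^1}=O(k^{-8}),\qquad\|\tilde h\|_{s+1}=O(k),\qquad\|\tilde h\|_{s+4}=o(k^4). \tag{5.3}$$
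The last relation holds because $k^{-4}D^4S_k\to0$ strongly.

Let $\tilde\omega$ be the inside of the graph of $\tilde h$. Solve in $\tilde\omega$ the Neumann problem
$$\Delta\Psi=0,\qquad Z_X(\tilde h)=Y+\epsilon_k,\qquad\text{where }X:=\nabla\Psi-W_{\dot p}.$$
The constant $\epsilon_k$ is fixed by the compatibility condition. By (5.1), the field $W_{\dot p}+Y\partial_\tau$ has zero flux through $\gamma$, so $\epsilon_k\to0$.

Since $\dim\Sigma\le2$, we have $H^{j+2}\subset C^{j,1/2}$. Pull the problem back to a fixed smooth domain and apply the Schauder estimates. In their tame form, obtained by differentiating the equation and interpolating, they are linear in the highest norm of $\tilde h$. On a fixed inner collar of $\partial\tilde\omega$, they give for large $k$
$$\|X\|_{C^1}\le C_1,\qquad\|X\|_{C^{17}}=O(1),\qquad\|X\|_{C^{s+1}}=O(k^4). \tag{5.4}$$
The first bound involves only $C^3$ bounds on the boundary and on the data. This is why it does not depend on $R$.

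**Step 2: the effect of $X$ on nearby graphs.** Let $h'$ be smooth, with $\|h'\|_s\le2R$. If $h'$ is close to $h$ in $H^r$, then it is close to $h$ in $H^{s-1}$. Taking it close enough, depending on $k$, we may assume that $g:=h'-\tilde h$ is negative and that
$$\|g\|_{C^1}=O(k^{-8}),\qquad\|g\|_{s-1}=o(1),\qquad\|g\|_s\le4R .$$
By (1.5),
$$Z_X(h')=Y+\epsilon_k-b\cdot\nabla g+cg .$$
By (5.3) and (5.4),
$$\|b\|_{C^1}+\|c\|_{C^0}\le C_1,\qquad\|b\|_{13}+\|c\|_{13}=O(1),\qquad\|b\|_s+\|c\|_s=O(k^5).$$
It follows that
$$\|Z_X(h')-Y\|_{r+1}=o(1). \tag{5.5}$$
The same argument proves (5.5) for $h'=h$.

By (1.6), $\|cg\|_s+\|[D^s,b\cdot\nabla]g\|_0\le C_1R+O(k^{-3})$. The only term of $\langle h',Z_X(h')\rangle_s$ left to estimate is
$$-\langle D^sh',b\cdot\nabla D^sg\rangle_0=\frac12\int_\Sigma(\operatorname{div}b)|D^sg|^2+\langle\operatorname{div}(b\psi),D^sg\rangle_0,\qquad\psi:=D^s\tilde h .$$
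The integral is at most $C_1R^2$.

For the last term, fix $k$ and let $h'\to h$. Then $\operatorname{div}(b\psi)$ converges strongly in $L^2$. Also $D^sg$ converges weakly to $D^s(h-\tilde h)$, which equals $k^{-8}D^8\psi$ up to an additive constant. The limit of the last term is therefore
$$k^{-8}\langle D^4\operatorname{div}(b\psi),D^4\psi\rangle_0,\qquad\text{with }b=X^y(\cdot,h).$$
After one integration by parts, its absolute value is at most $Ck^{-8}\|b\|_{C^5}\|\psi\|_4^2$. By (5.3), this is $o(1)$. Thus, for large $k$ and for $h'$ close enough to $h$,
$$\langle h',Z_X(h')\rangle_s\le C_1R^2. \tag{5.6}$$

**Step 3: passing to a boundary control.** Along $\gamma$, the field $\nabla\Psi-W_{\dot p}-Y\partial_\tau$ is the sum of a tangential field and of $(Z_X(h)-Y)\partial_\tau$. By (5.1) and (5.5), $d\beta_\gamma[\nabla\Psi]\to\dot p$ as $k\to\infty$.

Apply the density theorem to a smooth shape lying strictly between $\gamma$ and $\partial\tilde\omega$. With interior estimates, it gives smooth controls $v$ for which $u_v$ is arbitrarily close to $\nabla\Psi$ in $C^{s+1}$ near $\gamma$.

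Let $X'$ be the expression of $u_v-W_{\dot p'}$ in the coordinates $\Theta_{\beta(\gamma')}$. Choose first $k$, then $v$, and then the neighbourhood of $\gamma$. In this way $|\dot p'-\dot p|$ can be made arbitrarily small. So can the derivatives of $X'-X$ of order at most $s$ on the graph of $h'=h_{\gamma'}$.

Finally, the chain rule, (1.6) and an integration by parts give
$$\|Z_{X'-X}(h')\|_{r+1}+|\langle h',Z_{X'-X}(h')\rangle_s|\le C(R)\max_{j\le s}\ \sup_{\operatorname{graph}h'}|\nabla^j(X'-X)| .$$
Together with (5.2), (5.5) and (5.6), this proves the lemma. ∎

### 5.3. Proof of the sufficiency in Theorem 1.1

Let $B(\delta)\subset\mathcal S^r$ be the closed set of graphs over $\Sigma$ with $\|h\|_r\le\delta$. Choose $\delta\le\min(\delta_*/2,1/4)$ so small that $\beta_0=1$ on $B(4\delta)$, and that Lemma 5.2 applies on $B(4\delta)$ with $K=1$. Decreasing $\delta$, we have on $B(4\delta)$
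$$\|d\Xi\cdot h-\Xi\|_r\le\tfrac14\|\Xi\|_r,\qquad\|Ah\|_0\|h\|_0\le\tfrac14\|h\|_r . \tag{5.7}$$
For smooth $h$ in this ball and $v=-\Lambda^*h$, we may also assume
$$\langle h,Z_{u_v}(h)\rangle_r\le\tfrac14\|h\|_r^2,\qquad\langle h,Z_{u_v}(h)\rangle_s\le C(1+\|h\|_s^2). \tag{5.8}$$
Indeed, in (1.5) we have $\|b\|_j+\|c\|_j\le C_j\|h\|_0(1+\|h\|_j)$. So (5.8) follows from (1.6) and from the normalization of $A$.

**Step 1: a feedback away from the target.** Put $R(\gamma):=(1+\|h_\gamma\|_s^2)^{1/2}\in[1,\infty]$. We construct a control $G(\gamma)$, for $\gamma\in\mathcal S\setminus\{\Sigma\}$, whose velocity $V=(\dot p,\dot h)$ satisfies:

- **(a)** $\|d\Xi\cdot V+\Xi\|_r\le\frac12\|\Xi\|_r$;
- **(b)** $\|\dot h+h\|_{r+1}\le\|Ah\|_0\|h\|_0$ if $\gamma\in B(3\delta)$;
- **(c)** $\langle h_\gamma,\dot h\rangle_s\le C(\gamma)R(\gamma)^2$, where $C(\cdot)$ is locally bounded on $\mathcal S^r$ and bounded on $B(3\delta)$.

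Let $O_0$ be the interior of $B(4\delta)$. At a point of $O_0$ with $h\in H^s$, we use the tangent vectors $(0,Y)$, where $Y$ is a spectral truncation of $-h$ with respect to $D$. They satisfy the hypotheses of Lemma 5.2 with $K=1$, and $Y$ converges to $-h$ in $H^{r+1}$.

Every point outside $O_0$ has a neighbourhood disjoint from $B(3\delta)$ on which Lemma 5.1 provides tangent vectors satisfying (a) with $\frac14$ in place of $\frac12$. After shrinking this neighbourhood, Lemma 5.2 applies to these vectors with a fixed $K$.

By paracompactness we get a locally finite open covering $(O_i)$, consisting of $O_0$ and of subsets of these neighbourhoods. Let $C_i$ be the corresponding constants of Lemma 5.2, and set $C(\gamma):=4\max\{C_i\,;\,\gamma\in O_i\}$.

The function $R(\cdot)$ is lower semicontinuous. Hence
$$\mathcal K:=\{(\gamma,R)\;;\;R(\gamma)\le R\}$$
is closed in the Hilbert manifold $(\mathcal S^r\setminus\{\Sigma\})\times\mathbb R$.

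Let $(\gamma,R)\in\mathcal K$ with $\gamma\in O_i$. Lemma 5.2 gives a smooth control $v$ and a neighbourhood $\mathcal U\subset O_i\times(R/2,2R)$ of $(\gamma,R)$ with the following property: $v$ satisfies (a), (b) and (c) at every $\gamma'\in\mathcal S$ such that $(\gamma',R(\gamma'))\in\mathcal U$. For (b), we use that its right-hand side is continuous, and positive because $A$ is injective.

Complete these neighbourhoods into a covering by adding the complement of $\mathcal K$, with the control $0$. Take a subordinate locally finite smooth partition of unity $(\chi_j)$, with associated controls $v_j$, and set
$$G(\gamma):=\sum_j\chi_j(\gamma,R(\gamma))\,v_j .$$
Conditions (a), (b) and (c) are convex in $v$, so $G$ satisfies them. This use of convexity follows Artstein [2].

**Step 2: joining $G$ to the linear feedback.** Let $\chi$ and $\lambda$ be smooth cut-off functions on $\mathcal S^r$ with values in $[0,1]$. We require $\chi=1$ on $B(2\delta)$ and $\chi=0$ outside $B(3\delta)$. We require $\lambda=0$ on $B(\delta)$ and $\lambda=1$ outside $B(2\delta)$. Set
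$$F_1:=-\chi\,\Lambda^*h+\lambda\,G .$$
Then $F_1(\gamma)=\widehat F(\gamma,R(\gamma))$, where $\widehat F:\mathcal S^r\times\mathbb R\to U$ is smooth.

The pair $(\beta(\gamma),h_\gamma)\in\mathbb R^J\times H^s$ is a locally Lipschitz function of a $C^{s+2}$ parametrization of $\gamma$. So $F_1$ is a feedback. Moreover, a solution can be continued as long as $(\gamma_t,R(\gamma_t))$ stays in a compact subset of $\mathcal S^r\times\mathbb R$.

**Step 3: convergence.** As long as a solution is outside $B(3\delta)$, condition (a) gives
$$\frac d{dt}\|\Xi(\gamma_t)\|_r\le-\frac12\|\Xi(\gamma_t)\|_r,\qquad\Big\|\frac d{dt}\Xi(\gamma_t)\Big\|_r\le\frac32\|\Xi(\gamma_t)\|_r .$$
On a bounded time interval, $\Xi(\gamma_t)$ is thus Lipschitz in time, and $\gamma_t$ stays in a compact subset of $\mathcal S^r$. By (c) and Gronwall's lemma, $R(\gamma_t)$ stays bounded. So the solution cannot cease to exist outside $B(3\delta)$. Since $\Xi(\gamma_t)$ decays exponentially there, the solution reaches $B(3\delta)$ in finite time.

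When $2\delta\le\|h\|_r\le3\delta$ we have $\lambda=1$. By (b), (5.7) and (5.8),
$$\frac d{dt}\|h\|_r\le-\frac12\|h\|_r .$$
Thus $B(3\delta)$ and $B(2\delta)$ are positively invariant. In $B(3\delta)$, condition (c) and (5.8) bound $\|h\|_s$ on bounded time intervals. The embedding $H^s\subset H^r$ is compact, so the solution is global. It enters $B(2\delta)$ in finite time.

In $B(2\delta)$ we have $\chi=1$, and by (b) the equation has the form (3.1). Proposition 3.1, used with the index $r+1$, shows that $\|h(t)\|_r\to0$. From some time on, the solution therefore stays in $B(\delta)$, where $F_1=-\Lambda^*h$. Theorem 1.2 now gives convergence in $C^\infty$. It also gives Lyapunov stability.

**Step 4: bounding the control.** Multiply $F_1$ by the constant which undoes the normalization of $\kappa$. Then set $F=\zeta(\|F_1\|_U^2)F_1$, where $\zeta$ is smooth, positive and equal to $1$ near $0$, with $x\,\zeta(x^2)\le\varepsilon$ for $x\ge0$.

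This changes each solution by a reparametrization of time. The new speed is bounded above, and it is bounded below on each compact part of the old trajectory. Hence the reparametrization maps $[0,\infty)$ onto itself, and $F$ has all the required properties. ∎

## 6. Ill-posedness in closed loop

*Proof of Theorem 1.3.* By Proposition 2.3, the min–max principle and Weyl's law for $D$, the $n$-th eigenvalue of $M$ is comparable to $n^{1/(N-1)}$. So there is $C$ such that every interval $[k,Ck]$, $k\ge1$, contains an eigenvalue $m$ of $M$.

Take $k=4\ell(T)+k_0$, and let $\varphi$ be a corresponding eigenfunction with $\|\varphi\|_0=1$. Then $\|\varphi\|_j\le C_jm^j$ and $\|\Lambda^*\varphi\|_U=e^{-m/2}$. For $k_0$ large, independently of $T$,
$$KT\,\|\varphi\|_q\,\|\Lambda^*\varphi\|_U\le C_qKm^qe^{-m/4}\le\tfrac12 .$$

Let $h_0=\epsilon\varphi$, with $T$ and $\varphi$ fixed and $\epsilon\to0$. The admissible controls are $O(\epsilon)$. Uniformly over them, the shape remains a graph on $[0,T]$, with $\|h\|_{C^1}=O(\epsilon)$. By (1.5),
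$$\frac d{dt}\langle h,\varphi\rangle_0=\langle v,\Lambda^*\varphi\rangle_U+O(\epsilon^2).$$
Therefore, for small $\epsilon$,
$$\|h(T)\|_0\ge\frac\epsilon2-O(\epsilon^2)\ge c\,m^{-s}\|h_0\|_s\ge c'\,\ell(T)^{-s}\|h_0\|_s .\qquad∎$$

## 7. Remarks on implementation

The feedback (1.3) requires no inversion of $\Lambda$. By (2.1), it is computed from well-posed elliptic problems on fixed domains. The ill-posedness appears instead in the waiting time. By Theorems 1.2 and 1.3, consider the time needed to guarantee $\|h\|_0\le\epsilon\|h_0\|_s$ for all small data, with $s\ge r$. Its logarithm is of order $\epsilon^{-1/s}$ as $\epsilon\to0$.

To start from a fluid at rest, multiply the feedback by a smooth nonnegative function of time, equal to $0$ near $t=0$ and to $1$ for $t\ge1$. This only reparametrizes the trajectories.

The global feedback of Theorem 1.1 is not explicit, since it depends on the diffeomorphism $\Xi$. We have assumed throughout that the shape is measured exactly, and we have not carried out numerical experiments.
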